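# Two units per arm or three: how far tyranny-of-the-minority adjustment can be improved with many small strata

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu and Liu (2022) proved that tyranny-of-the-minority (ToM) regression is optimal among linear adjustments with a common slope in stratified randomized experiments. We ask how much any other estimator can gain when there are many strata of a common fixed size, with at least two units per arm. As in their theory, the analysis is design-based and the stratum-by-arm means are unrestricted. We find the smallest asymptotic variance that can be guaranteed given the limiting distribution of the within-stratum deviations.

With two units in each arm, ToM attains this bound exactly when an average regression is linear and a cross-covariance matrix is symmetric. In particular, random slopes on a scalar covariate yield no gain, even if they are observed without noise. In a random-slope model with at least three units per arm, ToM attains the bound only if the optimal slope is the same in all strata. With $k$ continuous covariates and no noise, the bound is zero once each arm has $k+2$ units, and for nondegenerate Gaussian slopes no fewer suffice. We also give an augmented ToM estimator that is asymptotically never worse than ToM. It approaches the bound when the limit is conditionally Gaussian, and for every limit under a growth condition on the stratum effects.

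## 1. Introduction

Many experiments randomize within small groups, such as blocks of four patients or a few schools in each district. The relation between outcome and covariates often varies across these strata. When strata are large, fitting a slope in each of them can improve precision (Liu and Yang, 2020; Liu, Ren and Yang, 2021). When strata are small, their slopes cannot be estimated consistently, and design-based regression methods pool them.

The tyranny-of-the-minority (ToM) regression of Lin (2013), as extended by Lu and Liu (2022), is the best way to pool. For arbitrary stratum sizes with at least two units per arm, it has the smallest asymptotic variance among linear adjustments with a common slope. Cytrynbaum (2024) obtained related optimality results under random sampling. Lu and Liu's guarantee depends only on the variation within strata, and their simulations give each stratum its own random slopes. Their theory leaves open whether another estimator can exploit such slopes while keeping a guarantee of the same kind.

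The lower bounds known to us do not settle this question. Those of Hahn (1998), Armstrong (2022) and Bai et al. (2023) treat units as independent draws, so strata have no latent slopes. Park and Kang (2022) allow dependence within clusters, but study regular estimators of superpopulation effects. Hull (2026) and Sudijono, Dobriban and Tchetgen Tchetgen (2026) give design-based minimax risks over all bounded outcomes, which do not reflect the predictive power of covariates.

We derive the exact bound over all estimators for many strata of a common size. Our main finding is that it changes character between two and three units per arm. Consider a noiseless linear model with one continuous covariate and a random slope shared by the two arms of each stratum. In blocks with two treated and two control units, the data reveal every slope exactly, yet no estimator can guarantee a smaller variance than ToM over populations converging to this model. In blocks with three and three, the bound is zero. We also quantify the gain under noise and construct an estimator that realizes it.

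Several tools are borrowed. The lower bound uses the projection formula for missing data (Robins, Rotnitzky and Zhao, 1994), Le Cam's local method, and a Hunt–Stein argument with a flat prior. The study of design-unbiased estimators goes back to Godambe (1955), Roy and Chakravarti (1960) and Godambe and Joshi (1965). Leave-out constructions of such estimators appear in Spiess (2018) and Wu and Gagnon-Bartsch (2018). Our lower bound assumes neither unbiasedness nor regularity.

Section 2 gives the efficiency bound. Section 3 treats strata with two units in an arm, and Section 4 treats random slopes. Section 5 presents the augmented estimator, and Section 6 discusses limitations. The proofs are in the Supplementary Material.

## 2. An efficiency bound in stratified randomized experiments

### 2.1 Notation and framework

There are $H$ strata of size $m=m_1+m_0$, with $n=mH$ units in total and $p_z=m_z/m$. Unit $i$ of stratum $h$ has fixed real potential outcomes $Y_{hi}(1),Y_{hi}(0)$ and covariates $x_{hi}\in\mathbb R^k$. The treated sets $S_h$ are independent and uniform among the subsets of $\{1,\dots,m\}$ of size $m_1$. Throughout, $m_1,m_0\ge2$ and $k\ge1$ are fixed, and $H\to\infty$.

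Let $\bar Y_h(z)$ be the stratum means of the potential outcomes, and let $\tau_h=\bar Y_h(1)-\bar Y_h(0)$. The target is $\tau=H^{-1}\sum_h\tau_h$. An estimator is any measurable function of the covariates, assignments and observed outcomes.

Let $X_h$ be the $m\times k$ matrix of covariates centered within stratum $h$, and let $U_h(z)$ have entries $Y_{hi}(z)-\bar Y_h(z)$. Then $U_h=(U_h(1),U_h(0))$ lies in
$$L=\{u=(u(1),u(0))\in\mathbb R^{2m}:1^\top u(1)=1^\top u(0)=0\}.$$
For a treated set $S$, let $L_S$ consist of those $b\in L$ with $b(1)$ supported on $S$ and $b(0)$ supported on $S^c$. Let $\Pi_S$ be the orthogonal projection onto $L_S$. Thus $\Pi_{S_h}U_h$ lists the observed outcomes, centered within each arm.

Write $\operatorname{ave}_S$ for the average over treated sets, $J=I_m-11^\top/m$, and
$$\xi_S=1_S-p_11,\qquad a_S=(\xi_S/m_1,\ \xi_S/m_0).$$
Then
$$\operatorname{ave}_S\xi_S=0,\qquad \operatorname{ave}_S\xi_S\xi_S^\top=\frac{m_1m_0}{m(m-1)}J.\tag{1}$$
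Let $\hat\tau_h$ and $\hat\tau_{hx}$ be the differences in means of outcomes and covariates in stratum $h$. They satisfy $\hat\tau_h-\tau_h=a_{S_h}^\top U_h$ and $\hat\tau_{hx}=(m_1^{-1}+m_0^{-1})X_h^\top\xi_{S_h}$. Norms and inner products are Euclidean, also for matrices.

### 2.2 ToM regression

Regress the outcome on stratum-by-arm indicators and covariates, with weight $p_z^{-2}m_z/(m_z-1)$ in arm $z$. With $\hat\beta$ the covariate coefficient, the ToM estimator is
$$\hat\tau^{\rm tom}=H^{-1}\sum_h(\hat\tau_h-\hat\tau_{hx}^\top\hat\beta).$$
Let $V_H^{\rm tom}$ be the minimum over fixed $\beta$ of $n\operatorname{var}\{H^{-1}\sum_h(\hat\tau_h-\hat\tau_{hx}^\top\beta)\}$, attained at $\beta_H$. For our designs, Assumption 3 of Lu and Liu (2022) takes the following form.

**Assumption 1.** The averages over $h$ of $X_h^\top X_h$, $X_h^\top U_h(z)$ and $U_h(z)^\top U_h(z')$ have finite limits, the first of them nonsingular. The limit of $V^{\rm tom}_H$ is positive, and $\max_h(\|X_h\|^2+\|U_h\|^2)=o(H)$.

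Under Assumption 1, their Theorems 4 and 5 and the accompanying lemmas show that $n^{1/2}(\hat\tau^{\rm tom}-\tau)$ is asymptotically $N(0,V_H^{\rm tom})$, and that
$$\hat\beta-\beta_H=o_{\mathbb P}(1),\qquad n\hat V_{\rm HC2}=V_H^{\rm tom}+D_H+o_{\mathbb P}(1).\tag{2}$$
Here $\hat V_{\rm HC2}$ is the HC2 variance estimator, and $D_H=\{H(m-1)\}^{-1}\sum_h\|U_h(1)-U_h(0)\|^2$.

### 2.3 The bound over all estimators

Let $P$ be a distribution of $(X,U)$ with finite second moments. Let $\mathcal C(P)$ be the set of sequences of finite populations, one for each $H$, whose empirical distribution of $(X_h,U_h)$ converges to $P$ weakly and in second moment. As in Assumption 1, the means $\bar Y_h(z)$ are free. The distribution $P$ only describes a limit, and the assignment remains the sole source of randomness.

In expectations under $P$, the set $S$ is uniform and independent of $(X,U)$. Put
$$\mu=U(1)/m_1+U(0)/m_0,\qquad \epsilon=a_S^\top U=\xi_S^\top\mu,\qquad V^{\rm tom}(P)=m\min_\beta E(\epsilon-\xi_S^\top X\beta)^2 .$$
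If $E(X^\top X)$ is nonsingular and $V^{\rm tom}(P)>0$, every sequence in $\mathcal C(P)$ satisfies Assumption 1. ToM then has asymptotic variance $V^{\rm tom}(P)$ along all of them.

A *correction* is a family $g=(g_S)$ of continuous functions such that, for some constant $C$ and all $(x,u)$,
$$g_S(x,u)=g_S(x,\Pi_Su),\qquad \operatorname{ave}_Sg_S(x,u)=0,\qquad |g_S(x,u)|\le C(1+\|x\|+\|u\|).\tag{3}$$
So a correction is computed from one stratum, ignores the two arm means, and has mean zero in every finite population. Let $\mathcal G$ be the set of corrections, and define
$$V^*(P)=m\inf_{g\in\mathcal G}E\{\epsilon-g_S(X,U)\}^2 .$$
Theorem 1 below shows that $V^*(P)$ is the best variance that can be guaranteed over $\mathcal C(P)$.

**Theorem 1.** Let $P$ have finite second moments.

(i) For $g\in\mathcal G$, the estimator $T^g=H^{-1}\sum_h\{\hat\tau_h-g_{S_h}(X_h,U_h)\}$ is unbiased. Along every sequence in $\mathcal C(P)$, $n^{1/2}(T^g-\tau)$ converges in distribution to $N\{0,mE(\epsilon-g)^2\}$.

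(ii) For any estimators $T_H$ and any $r>0$, some sequence in $\mathcal C(P)$ has
$$\liminf_{H\to\infty}\Pr\big(n^{1/2}|T_H-\tau|\le r\big)\le\Pr\big\{|N(0,V^*(P))|\le r\big\}.$$
Given any positive $A_H\to\infty$, this sequence can be chosen with $\max_{h,z}|\bar Y_h(z)|\le A_H$.

**Remark 1.** The estimators in (ii) may be biased, may pool strata in any way, and may depend on $P$. Because the bound concerns probabilities, it also bounds the variance of any centered normal limit that holds throughout $\mathcal C(P)$. The proof does not use the centering of $X_h$, so stratum-level covariates can be appended to it.

Corrections that are affine in $u$ lead to a finite least squares problem. Let $K(X)=\operatorname{cov}(U\mid X)$, with blocks $K_{zz'}(X)=\operatorname{cov}\{U(z),U(z')\mid X\}$. Define
$$\mathcal B=\{(b_S):b_S\in L_S,\ \operatorname{ave}_Sb_S=0\},\qquad \ell(K)=\min_{b\in\mathcal B}\operatorname{ave}_S(a_S-b_S)^\top K(a_S-b_S),$$
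$$V^{\rm aff}(P)=mE\,\ell\{K(X)\},\qquad V^{\rm cov}(P)=mE\{a_S^\top K(X)a_S\}.$$
The quantity $V^{\rm cov}$ is the variance left after subtracting the best function of the covariates and the assignment.

**Proposition 1.** If $P$ has finite second moments, then $V^*\le V^{\rm aff}\le V^{\rm cov}\le V^{\rm tom}$. If moreover $U$ given $X$ is Gaussian, possibly degenerate, then $V^*=V^{\rm aff}$.

## 3. ToM regression adjustment with two units in an arm

When an arm has two units, there are very few corrections. This gives an explicit answer without distributional assumptions.

**Theorem 2.** Let $P$ have finite second moments.

(i) If $m_1=m_0=2$, every correction is affine in $u$, and $V^*=V^{\rm aff}$.

(ii) If $m_1=m_0=2$, then $V^*=V^{\rm cov}$ if and only if $K_{10}(X)$ is almost surely symmetric. Moreover, $V^*=V^{\rm tom}$ if and only if, in addition, $E(\mu\mid X)=X\beta$ for some fixed $\beta$.

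(iii) If $m_1=2$ and $m_0\ge2$ is arbitrary, then
$$V^*\ge\frac{m_0}{2(m-1)}E\operatorname{tr}\operatorname{cov}\{U(1)\mid X,U(0)\}.$$

The symmetry in (ii) holds when treatment effects are constant within each stratum. It also holds when $U(1)$ and $U(0)$ are conditionally uncorrelated. In either case each stratum may have its own nonlinear response function, and ToM is still optimal among all estimators as long as the average response is linear.

If $U(1)$ and $U(0)$ are conditionally independent, the right side of (iii) is the treated arm's entire contribution to $V^{\rm cov}$. No part of it can be removed, whatever the number of controls.

**Remark 2.** The following example shows why fitting each stratum separately fails. Take $m_1=m_0=2$, a scalar covariate with $\sum_ix_i=0$, and
$$Y_i(1)=\alpha_1+\beta x_i+\theta x_i^2,\qquad Y_i(0)=\alpha_0+\beta x_i-\theta x_i^2 .$$
If $i$ and $j$ are treated, the four observations lie exactly on two parallel lines of slope $\beta+\theta(x_i+x_j)$. The gap between the lines misses the stratum effect by $-\theta(x_i+x_j)^2$. These errors have the same sign in every stratum, so a curvature of order $n^{-1/2}$ causes a first-order bias while leaving all residuals equal to zero.

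## 4. ToM regression adjustment with random slopes

**Assumption 2.** $P$ is the distribution of the centered covariates and potential outcomes in the model
$$Y_i(z)=x_i^\top\beta(z)+e_i(z),\qquad i=1,\dots,m,\quad z=0,1.$$
The $x_i$ are i.i.d. with a density on $\mathbb R^k$, and the pairs $(e_i(1),e_i(0))$ are i.i.d. with mean zero. The covariates, the errors and the random pair $(\beta(1),\beta(0))$ are mutually independent and have finite second moments.

The best adjustment slope for a given stratum is $\beta^*=p_0\beta(1)+p_1\beta(0)$, and ToM uses its mean. Theorem 3 below determines when the variation of $\beta^*$ can be exploited.

**Theorem 3.** Suppose that Assumption 2 holds.

(i) If $m_1=m_0=2$, then $V^*=V^{\rm tom}$ if and only if $\operatorname{cov}\{\beta(1),\beta(0)\}$ is symmetric. This holds if $k=1$, or if the two slopes are equal or uncorrelated.

(ii) If $m_1,m_0\ge3$, then $V^*=V^{\rm tom}$ if and only if $\beta^*$ is almost surely constant.

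(iii) Suppose that the errors are zero. Then $V^*=0$ if $m_1,m_0\ge k+2$. The same holds if $m_1,m_0\ge3$ and the slopes take countably many values.

(iv) If the errors are zero, $(\beta(1),\beta(0))$ is Gaussian with nonsingular covariance, and $\min(m_1,m_0)\le k+1$, then $V^*>0$.

For example, take $k=1$, no errors, and independent slopes with equal positive variances. Section C.1 derives the following values.

| $(m_1,m_0)$ | $(2,2)$ | $(2,3)$ | $(2,4)$ | $(3,3)$ |
|---|---|---|---|---|
| $V^*/V^{\rm tom}$ | $1$ | $9/13$ | $4/5$ | $0$ |

The contrast survives small noise. Part (i) holds at every noise level. In (iii), $V^*\to0$ as the errors are scaled to zero, because $E(\epsilon-g)^2$ is continuous in that scale for each $g\in\mathcal G$.

At the other extreme, the slopes vary little relative to the noise. A natural benchmark is the mixed-model predictor that takes $P$ literally. Its variance is
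$$V^{\rm mod}=mE\operatorname{var}(\epsilon\mid X,S,\Pi_SU).$$
Theorem 4 below compares the two gains in the Gaussian within-stratum model of Lu and Liu's simulations.

**Theorem 4.** In Assumption 2, let $x_i\sim N(0,\Sigma)$, $e_i(z)\sim N(0,\sigma_z^2)$ with $\sigma_z>0$, and $\beta(z)\sim N(\beta_z,\omega^2I_k)$, all independent. Put $d_z=\operatorname{tr}(\Sigma^2)(m_z-1)(m-m_z)/(m_z\sigma_z^2)$. As $\omega\to0$,
$$V^{\rm tom}-V^{\rm mod}=\omega^4\sum_zd_z+o(\omega^4),\qquad V^{\rm tom}-V^*=\omega^4\sum_z d_z\,\frac{1-2/m_z}{1-2/m}+o(\omega^4).$$

In a balanced design, the share of the model-based gain that can be guaranteed therefore tends to $(m-4)/(m-2)$. For blocks of size 4, 6, 8 and 10, this share is $0$, $1/2$, $2/3$ and $3/4$.

**Remark 3.** The proof identifies the statistic responsible for the gain. Center the $x_i$ within the stratum, let $\bar x_S$ be their treated mean, and let $\breve Y_i$ be the outcomes centered within arms. For the treated arm the statistic is
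$$\sum_{i\in S}\breve Y_i\Big\{x_i^\top\bar x_S-\frac{m_0}{m_1(m-2)}\|x_i\|^2\Big\}.$$
It has mean zero in every finite population and vanishes identically when $m_1=2$. Multiplying it by $\min(1,A/\|X\|^2)$, for any constant $A>0$, gives a correction.

## 5. Augmented ToM regression adjustment

The gains above do not require knowledge of $P$. Fix corrections $g^1,\dots,g^q$ and a constant $\eta>0$, and let $w_h\in\mathbb R^q$ collect the values of the corrections in stratum $h$. We need a statistic $\varphi_h$ that is unbiased for $\operatorname{cov}(w_h,\hat\tau_h)$, and we consider two cases.

(a) Each correction has the form $c_S(x)+b_S(x)^\top u$, with $c$ and $b$ bounded and continuous and $b(x)\in\mathcal B$. Lemma 6 then gives an explicit $\varphi_h$ that does not involve the arm means.

(b) The corrections are arbitrary, $\varphi_h=\hat\tau_hw_h$, and $\max_h\tau_h^2=o(H)$.

Define
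$$\hat W=\frac mH\sum_hw_hw_h^\top,\qquad \hat\nu=\frac mH\sum_h(\varphi_h-w_h\hat\tau_{hx}^\top\hat\beta),\qquad\hat\gamma=(\hat W+\eta I)^{-1}\hat\nu,$$
$$\hat\tau^{\rm aug}=\hat\tau^{\rm tom}-H^{-1}\sum_h\hat\gamma^\top w_h,\qquad \hat V^{\rm aug}=\hat V_{\rm HC2}-n^{-1}\hat\gamma^\top(\hat W+2\eta I)\hat\gamma .$$

**Theorem 5.** Under Assumption 1, the following hold in cases (a) and (b).

(i) There are constants $V_H^{\rm aug}\le V_H^{\rm tom}$, bounded away from zero for large $H$, such that $(n/V_H^{\rm aug})^{1/2}(\hat\tau^{\rm aug}-\tau)$ converges in distribution to $N(0,1)$.

(ii) $\hat V^{\rm aug}\le\hat V_{\rm HC2}$ and $n\hat V^{\rm aug}=V_H^{\rm aug}+D_H+o_{\mathbb P}(1)$.

(iii) In each case there is a list $g^1,g^2,\dots$, not depending on $P$, with the following property. Use its first $q$ members and $\eta=1/q$, and suppose that the sequence of populations also lies in $\mathcal C(P)$. Then $\lim_q\lim_HV_H^{\rm aug}$ equals $V^{\rm aff}(P)$ in case (a) and $V^*(P)$ in case (b).

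The resulting Wald intervals are asymptotically conservative and no longer than those of ToM. Case (a) needs nothing beyond Assumption 1. By Proposition 1 and Theorem 2, it approaches the bound when $m_1=m_0=2$ or the limit is conditionally Gaussian.

## 6. Discussion

In the random-slope model, the smallest design covered by Lu and Liu (2022) is special. With two units in each arm and a symmetric cross-covariance, ToM is optimal among all estimators. With three or more in each arm, any variation in the optimal slope allows a strict improvement.

The lower bound applies to guarantees that depend only on within-stratum variation. It does not rule out further gains when the stratum effects are known to be nearly equal, or when outcomes are known to be binary. We have assumed a common stratum size and allocation and a fixed number of covariates. All comparisons are asymptotic. We have not studied the choice of $q$ and $\eta$ in finite samples, where $\hat V^{\rm aug}$ need not be positive.

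## References

Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

Bai, Y., Liu, J., Shaikh, A. M., and Tabord-Meehan, M. (2023). On the efficiency of highly stratified experiments. arXiv:2307.15181.

Cytrynbaum, M. (2024). Covariate adjustment in stratified experiments. *Quantitative Economics*, 15.

Godambe, V. P. (1955). A unified theory of sampling from finite populations. *J. R. Stat. Soc. B*, 17.

Godambe, V. P. and Joshi, V. M. (1965). Admissibility and Bayes estimation in sampling finite populations, I. *Ann. Math. Statist.*, 36.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica*, 66.

Hull, P. (2026). Robust experimental design and estimation with bounded potential outcomes. arXiv:2608.09812.

Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: Reexamining Freedman's critique. *Ann. Appl. Stat.*, 7.

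Liu, H., Ren, J., and Yang, Y. (2021). Randomization-based joint central limit theorem and efficient covariate adjustment in stratified $2^K$ factorial experiments. arXiv:2103.04050.

Liu, H. and Yang, Y. (2020). Regression-adjusted average treatment effect estimates in stratified randomized experiments. *Biometrika*, 107.

Lu, X. and Liu, H. (2022). Tyranny-of-the-minority regression adjustment in randomized experiments. arXiv:2210.00261.

Park, C. and Kang, H. (2022). Efficient semiparametric estimation of network treatment effects under partial interference. *Biometrika*, 109.

Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.*, 89.

Roy, J. and Chakravarti, I. M. (1960). Estimating the mean of a finite population. *Ann. Math. Statist.*, 31.

Spiess, J. (2018). Optimal estimation when researcher and social preferences are misaligned. Working paper.

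Sudijono, T., Dobriban, E., and Tchetgen Tchetgen, E. (2026). Sharp minimax theory for randomized experiments. arXiv:2608.13822.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

Wu, E. and Gagnon-Bartsch, J. A. (2018). The LOOP estimator: Adjusting for covariates in randomized experiments. *Evaluation Review*, 42.

---

# Supplementary Material

Sections A, B, C and D prove the results of Sections 2, 3, 4 and 5, respectively.

## A. Proofs for the efficiency bound

### A.1 Preliminary results

We use two standard facts.

First, weak convergence together with convergence of second moments is equivalent to convergence in the Wasserstein distance $W_2$. It implies uniform integrability of the squared norm, and convergence of the integrals of continuous functions with at most quadratic growth (Villani, 2009, Definition 6.8 and Theorem 6.9).

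Second, suppose that a random vector and a likelihood ratio converge jointly under a null sequence to $(Y,\Lambda)$, with $E\Lambda=1$. Then the alternatives are contiguous, and under them the vector converges to the law of $Y$ reweighted by $\Lambda$. This is Le Cam's third lemma (van der Vaart, 1998, Lemma 6.4 and Theorem 6.6).

Write $O=(X,S,\Pi_SU)$. For a distribution $Q$ of $(X,U)$ with finite second moments, let $\mathcal A(Q)$ be the Hilbert space of square-integrable functions $g$ of $O$ with $E(g\mid X,U)=0$. Put
$$v(Q)=\min_{g\in\mathcal A(Q)}E_Q(\epsilon-g)^2.$$
Members of $\mathcal A(Q)$ need have mean zero only $Q$-almost everywhere, so $mv(P)$ can be smaller than $V^*(P)$. Lemma 1 closes this gap by perturbing $P$.

**Lemma 1.** If $0<v<V^*(P)/m$ and $\delta>0$, there is a $Q$ with $W_2(P,Q)\le\delta$ and $v(Q)>v$.

*Proof.* Suppose not, and fix $v'$ with $v<v'<V^*(P)/m$. Let $\phi$ be the $N(0,\sigma^2I)$ distribution on the Euclidean space of points $y=(x,u)$. Let $\mathcal R$ be the set of finitely supported distributions on this space with second moment at most one. For $R\in\mathcal R$, put
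$$Q_R=\{(1-\varsigma)P+\varsigma R\}*\phi .$$
Choose $\varsigma,\sigma>0$ so small that $v'/(1-\varsigma)<V^*(P)/m$ and $W_2(P,Q_R)\le\delta$ for all $R\in\mathcal R$. Then $v(Q_R)\le v$ for all $R$.

The measures $Q_R$ and $P*\phi$ are equivalent to Lebesgue measure, and $Q_R\ge(1-\varsigma)P*\phi$. Hence $\mathcal A(Q_R)\subset\mathcal A(P*\phi)$. On the latter space define $F(g,R)=E_{Q_R}(\epsilon-g)^2\in[0,\infty]$. The set $\{g:F(g,R)\le v'\}$ is convex and bounded, and it is closed by Fatou's lemma. It is therefore weakly compact.

These sets have the finite intersection property. Otherwise, for some $R_1,\dots,R_N$, the nonempty convex set
$$\{t\in\mathbb R^N:\text{ some }g\text{ has }F(g,R_j)\le t_j\text{ for all }j\}$$
is disjoint from $(-\infty,v']^N$. Separation gives a probability vector $\lambda$ with $\sum_j\lambda_jF(g,R_j)\ge v'$ whenever all $F(g,R_j)$ are finite. Choose $\alpha\in(0,1)$ with $(1-\alpha)v'>v$, and let $R=\sum_j\{(1-\alpha)\lambda_j+\alpha/N\}R_j$. Some $g$ has $F(g,R)\le v$. For this $g$ all $F(g,R_j)$ are finite, so $F(g,R)\ge(1-\alpha)v'>v$, a contradiction.

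Thus a single $g$ satisfies $F(g,R)\le v'$ for all $R\in\mathcal R$. Let $R$ put mass $(1+\|y\|^2)^{-1}$ at $y$ and the rest at zero. With $\epsilon_S(y)=a_S^\top u$, we obtain
$$\operatorname{ave}_S\{(\epsilon_S-g_S)^2*\phi\}(y)\le v'(1+\|y\|^2)/\varsigma .$$
Put $\tilde g_S=g_S*\phi$. Since $\epsilon_S$ is linear, Jensen's inequality gives $(\epsilon_S-\tilde g_S)^2\le(\epsilon_S-g_S)^2*\phi$. Hence $\tilde g_S$ is finite and has at most linear growth. It is continuous, being a Gaussian factor times a Laplace transform that converges absolutely everywhere. It depends only on $(x,\Pi_Su)$. Finally, $\operatorname{ave}_S\tilde g_S=0$ everywhere, because $\operatorname{ave}_Sg_S=0$ almost everywhere.

So $\tilde g\in\mathcal G$, and
$$E_P(\epsilon-\tilde g)^2\le E_{P*\phi}(\epsilon-g)^2\le v'/(1-\varsigma)<V^*(P)/m.$$
This contradicts the definition of $V^*$. ∎

Next, give a stratum drawn from $Q$ a pair of means $\alpha=(\bar Y(1),\bar Y(0))$ that is uniform on $[-A,A]^2$ and independent of $(X,U,S)$. Let $X$ itself be its covariate matrix. Its observed data are equivalent to $D=(O,\alpha+t)$, where $t\in\mathbb R^2$ holds the two arm means of the observed entries of $U$.

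**Lemma 2.** For square-integrable $f=f(X,U,S)$, $E\{E(f\mid D)-E(f\mid O)\}^2\to0$ as $A\to\infty$.

*Proof.* Conditional expectations are contractions, so we may assume that $f$ is bounded. After subtracting $E(f\mid O)$ and rescaling, we may assume that $E(f\mid O)=0$ and $|f|\le1$. The distributions of $(X,U,S,\alpha+t)$ and $(X,U,S,\alpha)$ differ in total variation by at most $\delta_A=E\min(1,\|t\|/A)$, which tends to zero. Let $\chi(D)$ be a version of $E(f\mid D)$ bounded by one. Then
$$E\chi(D)^2=E\{f\chi(O,\alpha+t)\}\le E\{f\chi(O,\alpha)\}+2\delta_A=2\delta_A.\qquad∎$$

**Lemma 3.** Let $0<v<v(Q)$. There is an $A<\infty$ with the following property. For any estimators $T_H$, any $r,\delta>0$ and infinitely many $H$, some finite population has empirical distribution within $W_2$-distance $\delta$ of $Q$, has means in $[-A,A]$, and satisfies
$$\Pr(H^{1/2}|T_H-\tau|\le r)\le\Pr\{|N(0,v)|\le r\}+\delta .$$

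*Proof.* **Step 1: a least favorable direction.** Among square-integrable functions of $O$, the space $\mathcal A(Q)$ is the orthogonal complement of $\{E(s\mid O):s=s(X,U)\text{ bounded}\}$. Consequently
$$v(Q)=E\operatorname{var}(\epsilon\mid O)+\sup_sE\big[2E(\epsilon\mid O)E(s\mid O)-E(s\mid O)^2\big].$$
Since $E\epsilon=0$, the supremum may be restricted to $Es=0$. Write
$$\psi=E(\epsilon\mid D),\quad s^\circ=E(s\mid D),\quad B=E(\epsilon-\psi)^2,\quad\kappa=E(\psi s^\circ),\quad \mathcal I=E(s^\circ)^2 .$$
By Lemma 2, we can fix a bounded mean-zero $s$ and finite $A,\rho>0$ such that $B+2\kappa-\mathcal I-\rho^{-2}>v$. It follows that
$$v':=B+\kappa^2/(\mathcal I+\rho^{-2})>v.$$

**Step 2: the limit experiment.** For fixed $\theta$ and large $H$, let $\mathbb P_\theta$ draw the $(X_h,U_h)$ independently from $(1+\theta H^{-1/2}s)Q$, with means and assignments as above. Define
$$N_H=H^{-1/2}\sum_h(\epsilon_h-\psi_h),\qquad N_H'=H^{-1/2}\sum_h(s_h-s_h^\circ),\qquad\Delta_H=H^{-1/2}\sum_hs^\circ_h .$$
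Because $\tau=H^{-1}\sum_h(\hat\tau_h-\epsilon_h)$, we have $H^{1/2}(T_H-\tau)=N_H+G_H$, where $G_H$ is a function of the observed data.

Under $\mathbb P_0$, given the data, the summands of $(N_H,N'_H)$ are independent and centered. By the law of large numbers, their average conditional covariance converges to $\Omega=\operatorname{cov}\{(\epsilon-\psi,s-s^\circ)^\top\}$. The conditional Lindeberg sums have expectation tending to zero. Hence the conditional characteristic function of $(N_H,N_H')$ converges in probability to that of $N(0,\Omega)$. Here $\Omega_{11}=B$, and $\Omega_{12}=-\kappa$ because $E(\epsilon s)=0$.

Pass to a subsequence along which $(G_H,\Delta_H)$ converges in distribution under $\mathbb P_0$, in $[-\infty,\infty]\times\mathbb R$. Then $(G_H,\Delta_H,N_H,N_H')$ converges to $(G,\Delta,N,N')$, with $\Delta\sim N(0,\mathcal I)$ and with $(N,N')\sim N(0,\Omega)$ independent of $(G,\Delta)$. The log likelihood ratio of $\mathbb P_\theta$ to $\mathbb P_0$ is
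$$\theta(\Delta_H+N_H')-\theta^2(\mathcal I+\Omega_{22})/2+o_{\mathbb P}(1).$$
Le Cam's third lemma gives the limit under $\mathbb P_\theta$ along the same subsequence. In it, $N$ is normal with mean $-\theta\kappa$ and variance $B$. It is independent of $(G,\Delta)$, whose null law is reweighted by $\exp(\theta\Delta-\theta^2\mathcal I/2)$.

Give $\theta$ the prior $N(0,\rho^2)$ in this limit experiment. Given $(G,\Delta)$, $\theta$ is normal with variance $(\mathcal I+\rho^{-2})^{-1}$, so $N$ is normal with variance $v'$. The prior average of $\Pr_\theta(|N+G|\le r)$ is therefore at most $\Pr\{|N(0,v)|\le r\}$, and the same bound holds for some fixed $\theta$. Since the event is closed, along the subsequence
$$\limsup_H\mathbb P_\theta(H^{1/2}|T_H-\tau|\le r)\le\Pr\{|N(0,v)|\le r\}.\tag{4}$$

**Step 3: a fixed population.** The empirical distribution converges to $Q$ in $W_2$ in probability under $\mathbb P_0$, and by contiguity also under $\mathbb P_\theta$. The probability in (4) is an average of randomization probabilities over populations. Restricting this average to populations within distance $\delta$ of $Q$ changes it by $o(1)$. Hence, for all large $H$ in the subsequence, one such population has the stated property. ∎

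### A.2 Proof of Theorem 1

(i) The error $T^g-\tau$ is the average of the independent mean-zero variables $\epsilon_h-g_h$. Uniform integrability gives $\max_h(\|X_h\|^2+\|U_h\|^2)=o(H)$, so these variables are uniformly $o(H^{1/2})$. Their average variance converges to $E(\epsilon-g)^2$, because $\operatorname{ave}_S(\epsilon_S-g_S)^2$ is continuous with at most quadratic growth. Lindeberg's theorem gives the limit, and Chebyshev's inequality does so if the limiting variance is zero.

(ii) The set $\mathcal C(P)$ contains a sequence with zero means, by the strong law of large numbers. This settles the case $V^*(P)=0$. Otherwise take positive $v_j$ increasing strictly to $V^*(P)/m$. Apply Lemmas 1 and 3 with $v=v_j$, $\delta=1/j$ and $rm^{-1/2}$ in place of $r$. They give $H_1<H_2<\cdots$ and populations with $H_j$ strata that lie within distance $2/j$ of $P$ and satisfy
$$\Pr(n^{1/2}|T_{H_j}-\tau|\le r)\le\Pr\{|N(0,mv_j)|\le r\}+1/j .$$
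Take each $H_j$ so large that $A_{H_j}$ exceeds the corresponding constant $A$. For all other $H$, use the sequence with zero means. The combined sequence lies in $\mathcal C(P)$ and has the required property. ∎

### A.3 Proof of Proposition 1

Taking $b=0$ gives $V^{\rm aff}\le V^{\rm cov}$. By (1),
$$V^{\rm tom}-V^{\rm cov}=\frac{m_1m_0}{m-1}\min_\beta E\|E(\mu\mid X)-X\beta\|^2\ge0.\tag{5}$$

Let $b(X)$ be the minimizer of least norm in $\ell\{K(X)\}$, which is measurable, and let $b^A=b\,1\{\|b\|\le A\}$. Put $c_S=(a_S-b_S^A)^\top E(U\mid X)$ and $g_S=c_S+(b_S^A)^\top U$. Then $\operatorname{ave}_Sc_S=0$, and dominated convergence gives $mE(\epsilon-g)^2\to V^{\rm aff}$ as $A\to\infty$.

Approximate $c$ in $L^2(P)$, and $b^A$ in $L^2(\|U\|^2dP)$, by bounded continuous functions of $X$ with values in the same linear spaces. This gives corrections of the type in case (a) of Section 5 whose variances approach $V^{\rm aff}$. Hence $V^*\le V^{\rm aff}$. Conversely, conditioning on $X$ shows that
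$$mE(\epsilon-g)^2\ge V^{\rm aff}\quad\text{for every correction }g\text{ that is affine in }u.\tag{6}$$

Now suppose that $U$ given $X=x$ is Gaussian with covariance $K$, and fix $g\in\mathcal G$. Add independent $N(0,\sigma^2I)$ noise on $L$ to obtain $U_\sigma$, whose covariance $K_\sigma$ is nonsingular on $L$. Let $b_S\in L$ be the slope of the best affine predictor of $g_S(x,U_\sigma)$ from $U_\sigma$.

By linearity and (3), $\operatorname{ave}_Sb_S=0$. The vector $U_\sigma$ is a linear function of $\Pi_SU_\sigma$ plus an independent vector, and $g_S$ depends only on $\Pi_SU_\sigma$. Hence $b_S\in L_S$. Projecting onto affine functions gives
$$\operatorname{ave}_SE\{a_S^\top U_\sigma-g_S(x,U_\sigma)\}^2\ge\operatorname{ave}_S(a_S-b_S)^\top K_\sigma(a_S-b_S)\ge\ell(K).$$
Let $\sigma\to0$, using dominated convergence, and integrate over $x$. This gives $V^*\ge V^{\rm aff}$. ∎

## B. Proofs for strata with two units in an arm

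### B.1 Preliminary results

Let $\iota_i$ be the $i$th coordinate vector and $Z_i=1\{i\in S\}$. Let $\mathcal M$ be the space of $m\times m$ matrices with zero diagonal, zero row sums and zero column sums. For $b\in\mathcal B$, define $M_z(b)=\operatorname{ave}_S\xi_Sb_S(z)^\top$. The components of $b$ for the two arms can be chosen separately.

**Lemma 4.** We have $M_z(b)\in\mathcal M$. If $m_z=2$, the range of $M_z$ is the set of antisymmetric matrices in $\mathcal M$. If $m_z\ge3$, the range contains $(\iota_1-\iota_2)(\iota_3-\iota_4)^\top$.

*Proof.* Exchanging the arms only changes the sign of $\xi_S$, so take $z=1$. The row and column sums vanish because $\xi_S$ and $b_S(1)$ are centered. Since $\operatorname{ave}_Sb_S=0$, the $(i,j)$ entry of $M_1$ is $\operatorname{ave}_SZ_ib_{S,j}(1)$. For $i=j$ this equals $\operatorname{ave}_Sb_{S,i}(1)=0$.

If $m_1=2$, only $S=\{i,j\}$ contributes to an off-diagonal entry. Because $b_{S,i}(1)=-b_{S,j}(1)$, the matrix $M_1$ is antisymmetric. Conversely, an antisymmetric $M\in\mathcal M$ arises from $b_{\{i,j\}}(1)=\binom m2M_{ij}(\iota_j-\iota_i)$, which averages to zero.

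If $m_1\ge3$, take $b_S(1)=(Z_1-Z_2)Z_3Z_4(\iota_3-\iota_4)$. Exchanging units 1 and 2 shows that this averages to zero, and that
$$M_1=\Pr(Z_1=Z_3=Z_4=1,\ Z_2=0)\,(\iota_1-\iota_2)(\iota_3-\iota_4)^\top .$$
The probability is positive. ∎

Put $C_z=\operatorname{cov}\{\mu,U(z)\mid X\}$, so that $\operatorname{ave}_Sa_S^\top K(X)b_S=\sum_z\langle C_z,M_z(b)\rangle$. A convex quadratic is minimized at zero exactly when its linear term vanishes. Therefore
$$V^{\rm aff}=V^{\rm cov}\iff\text{almost surely, }\langle C_z,M_z(b)\rangle=0\text{ for all }b\in\mathcal B\text{ and }z=0,1.\tag{7}$$

**Lemma 5.** If $m_z=2$ and $g\in\mathcal G$, then each $g_S$ is affine in $u(z)$ for fixed $x$ and $u(1-z)$.

*Proof.* Take $z=1$. By (3), $g_{\{i,j\}}=f_{ij}(y_i-y_j)$ for a continuous function $f_{ij}$, where $y=u(1)$. Moreover, $\sum_{i<j}f_{ij}(y_i-y_j)=0$. Only differences appear, so this identity holds for all $y\in\mathbb R^m$.

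Take a finite difference in $y_i$ and then one in $y_j$. Every term except $f_{ij}$ omits one of these variables and disappears. Thus, for all real $d,s,t$,
$$f_{ij}(d+s+t)-f_{ij}(d+s)-f_{ij}(d+t)+f_{ij}(d)=0 .$$
So $f_{ij}-f_{ij}(0)$ is additive and continuous, and hence linear. ∎

### B.2 Proof of Theorem 2

(i) For fixed $x$, the function $g_S$ depends on one treated difference $d_1$ and one control difference $d_0$. By Lemma 5 it has the form $c+b_1d_1+b_0d_0+c'd_1d_0$. Linear growth forces $c'=0$. Proposition 1 and (6) now give $V^*=V^{\rm aff}$.

(ii) We have $C_1=(K_{11}+K_{01})/2$ and $C_0=(K_{10}+K_{00})/2$. Both have zero row and column sums, so their antisymmetric parts lie in $\mathcal M$. By Lemma 4 and (7), $V^{\rm aff}=V^{\rm cov}$ exactly when these parts vanish, that is, when $K_{10}$ is symmetric. The second assertion follows from (5).

(iii) Fix $g\in\mathcal G$, condition on $(X,U(0))$, and let $K'$ be the conditional covariance of $U(1)$. By Lemma 5, $g_S=c_S+b_S^\top U(1)$ with $(b_S,0)_S\in\mathcal B$. The conditional mean of $(\epsilon-g)^2$ is at least
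$$\operatorname{ave}_S(\xi_S/2-b_S)^\top K'(\xi_S/2-b_S)\ge\tfrac14\operatorname{ave}_S\xi_S^\top K'\xi_S-\langle K',M_1\rangle .$$
The last term vanishes because $K'$ is symmetric and $M_1$ is antisymmetric. Apply (1), take expectations and multiply by $m$. ∎

## C. Proofs for random slopes

### C.1 Proof of Theorem 3

Under Assumption 2, $E(\mu\mid X)$ is linear in $X$, so $V^{\rm tom}=V^{\rm cov}$ by (5). Also,
$$K_{zz'}=X\operatorname{cov}\{\beta(z),\beta(z')\}X^\top+\operatorname{cov}\{e_1(z),e_1(z')\}J.$$
Since the covariates have a density, every nonzero $k\times k$ matrix $\Gamma$ satisfies
$$(\iota_1-\iota_2)^\top X\Gamma X^\top(\iota_3-\iota_4)=(x_1-x_2)^\top\Gamma(x_3-x_4)\ne0\quad\text{almost surely}.\tag{8}$$

(i) Apply (8) to the antisymmetric part of $\operatorname{cov}\{\beta(1),\beta(0)\}$. It shows that $K_{10}$ is almost surely symmetric exactly when this part is zero. Now use Theorem 2(ii).

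(ii) If $\beta^*$ is not constant, then $\Gamma=\operatorname{cov}\{\beta^*,\beta(z)\}\neq0$ for some $z$. The matrix $C_z$ equals $m(m_1m_0)^{-1}X\Gamma X^\top$ plus a multiple of $J$, and $(\iota_1-\iota_2)^\top J(\iota_3-\iota_4)=0$. Lemma 4, (7) and (8) give $V^*\le V^{\rm aff}<V^{\rm tom}$.

For the converse we use the argument of Godambe and Joshi (1965). Fix $g\in\mathcal G$, condition on the covariates and slopes, and let $e\in\mathbb R^{2m}$ be the vector of errors. Since $\operatorname{ave}_Sg_S=0$,
$$E(g\,a_S^\top e)=\sum_iE\big[g\{Z_ie_i(1)/m_1-(1-Z_i)e_i(0)/m_0\}\big].$$
For each $S$, the right side involves only one error per unit. We may therefore evaluate it as if $e_i(1)$ and $e_i(0)$ were independent. Then
$$E\{gZ_ie_i(1)\}=E\{ge_i(1)\}-E\{g(1-Z_i)e_i(1)\}=0 .$$
The first term vanishes by (3), and the second because $g_S$ does not involve $e_i(1)$ when $i\notin S$. The control terms vanish in the same way.

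Thus $a_S^\top e$ is orthogonal both to $g$ and to $\epsilon-a_S^\top e$, which gives $V^*\ge mE(a_S^\top e)^2$. The right side equals $V^{\rm tom}$ when $\beta^*$ is constant.

(iii) We have $\epsilon=m^{-1}\sum_{i<j}(Z_i-Z_j)(\mu_i-\mu_j)$. Consider
$$g=m^{-1}\sum_{i<j}(Z_i-Z_j)f_{ij},$$
where $f_{ij}$ is a bounded continuous function of $X$, of $S\setminus\{i,j\}$, and of the within-arm outcome differences among units other than $i$ and $j$. Exchanging the assignments of $i$ and $j$ shows that each term averages to zero. Hence $g\in\mathcal G$.

When $Z_i\ne Z_j$, the remaining units supply $m_z-2$ differences in arm $z$. If $m_z-2\ge k$, these almost surely determine $\beta(z)$. If the slopes take countably many values, a single difference almost surely does so. In either case $\mu_i-\mu_j$ is almost surely a square-integrable function of the arguments of $f_{ij}$. Bounded continuous functions are dense in $L^2$, so $V^*=0$.

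(iv) By symmetry, assume $m_1\le k+1$. Suppose that $V^*=0$. By Proposition 1, $\ell\{K(X)\}=0$ almost surely. The slope covariance is nonsingular, so some $b\in\mathcal B$ satisfies $X^\top\{\xi_S/m_1-b_S(1)\}=0$ for all $S$. The weights $c_S=1_S/m_1-b_S(1)$ are supported on $S$. With $\bar x=m^{-1}\sum_ix_i$, they satisfy
$$\sum_{i\in S}c_{S,i}=1,\qquad\sum_{i\in S}c_{S,i}x_i=\bar x,\qquad\operatorname{ave}_Sc_{S,i}=1/m .$$

If $m_1\le k$, this places $\bar x$ in a proper affine subspace determined by the treated covariates. That event has probability zero.

If $m_1=k+1$, then $c_S$ is almost surely the vector of barycentric coordinates of $\bar x$. So $\operatorname{ave}_Sc_S$ is a rational function of $(x_1,\dots,x_m)$, and it suffices to show that this function is not constant. Choose a configuration in which $x_1,\dots,x_{k+1}$ lie in a hyperplane that misses $\bar x$, while every other set of $k+1$ points is affinely independent. One obtains it by placing these $k+1$ points generically in a hyperplane and the rest generically in $\mathbb R^k$.

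As configurations in general position approach this one, $c_{\{1,\dots,k+1\}}$ diverges, since a finite limit point would put $\bar x$ in the hyperplane. All other $c_S$ stay bounded. The average is therefore unbounded, which is a contradiction. ∎

*The table in Section 4.* The first and last entries follow from (i) and (iii). For $m_1=2$ and $m_0\ge3$, the two arms contribute to $V^{\rm tom}$ in the ratio $1/4:1/m_0^2$. Theorem 2(iii) bounds $V^*$ below by the treated contribution. The construction in (iii), applied to $U(0)/m_0+E\{U(1)\mid X\}/2$ in place of $\mu$, removes everything else. Hence $V^*/V^{\rm tom}=m_0^2/(m_0^2+4)$.

### C.2 Proof of Theorem 4

By Proposition 1, $V^*=V^{\rm aff}$. By Gaussianity, $V^{\rm mod}$ is given by the same least squares problem without the constraint $\operatorname{ave}_Sb_S=0$. Since $K$ is block diagonal, both problems split over the arms.

We treat arm 1, as arm 0 is identical up to a sign. Write $s=m_1$ and $\sigma=\sigma_1$, and restrict $a_S$, $L_S$, $\Pi_S$ and $K$ to this arm. Put $G=XX^\top$, so that $K=\sigma^2J+\omega^2G$, and let $t_S=\Pi_SGa_S$.

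For $b_S\in L_S$ we have $a_S^\top b_S=0$. Given $X$, the gain over $b=0$ is therefore
$$\sup_b\operatorname{ave}_S(2\omega^2b_S^\top t_S-b_S^\top Kb_S).$$
Moreover, $\sigma^2\|b_S\|^2\le b_S^\top Kb_S\le(\sigma^2+\omega^2\|G\|)\|b_S\|^2$. Hence $\sigma^2\omega^{-4}$ times the gain converges to the squared norm of the projection of $(t_S)$ onto the admissible families, and is bounded by it. Here the squared norm is $\operatorname{ave}_S\|\cdot\|^2$. By dominated convergence, it suffices to compute its expectation in each problem.

*Without the constraint.* For $i\in S$, $t_{S,i}=(x_i-\bar x_S)^\top(\bar x_S-\bar x)$. The two factors are independent, and the second has covariance $\Sigma(m-s)/(ms)$. Hence
$$E\operatorname{ave}_S\|t_S\|^2=\frac{(s-1)(m-s)}{ms}\operatorname{tr}(\Sigma^2).\tag{9}$$

*With the constraint.* The orthogonal complement of the constrained families consists of the families $(\Pi_S\lambda)_S$ with $\lambda\in\mathbb R^m$. By symmetry and a trace computation, $\operatorname{ave}_S\Pi_S=J(s-1)/(m-1)$. With $\bar t=\operatorname{ave}_St_S$, the projection is therefore
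$$t_S-\frac{m-1}{s-1}\Pi_S\bar t,\qquad\text{with squared norm}\qquad\operatorname{ave}_S\|t_S\|^2-\frac{m-1}{s-1}\|\bar t\|^2.\tag{10}$$

To find $\bar t$, note that $t_{S,i}=Z_i(s^{-1}\sum_{j\in S}G_{ij}-s^{-2}\sum_{j,l\in S}G_{jl})$. Put $f_1=(s-1)/(m-1)$ and $f_2=f_1(s-2)/(m-2)$. Since $G1=0$, the averages of the two sums over sets $S$ containing $i$ are
$$(1-f_1)G_{ii}\qquad\text{and}\qquad(1-3f_1+2f_2)G_{ii}+(f_1-f_2)\operatorname{tr}G .$$
Collecting the coefficient of $G_{ii}$ and using $\sum_i\bar t_i=0$, we obtain
$$\bar t_i=\frac{(s-1)(m-s)}{s(m-1)(m-2)}\Big(G_{ii}-\frac{\operatorname{tr}G}m\Big).$$
Substitution in (10) gives the statistic of Remark 3.

For Gaussian covariates, $\operatorname{cov}(G_{ii},G_{jj})=2J_{ij}^2\operatorname{tr}(\Sigma^2)$. It follows that
$$E\sum_i(G_{ii}-\operatorname{tr}G/m)^2=2\operatorname{tr}(\Sigma^2)(m-1)(m-2)/m .$$
The expectation of the term subtracted in (10) is thus (9) multiplied by $2(m-s)/\{s(m-2)\}$. The remaining share is
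$$1-\frac{2(m-s)}{s(m-2)}=\frac{1-2/s}{1-2/m}.$$
Multiplying by $m\omega^4/\sigma^2$ and adding the two arms completes the proof. ∎

## D. Proofs for the augmented estimator

### D.1 Preliminary results

**Lemma 6.** For a correction $g$ as in case (a), there is a statistic $\varphi_S(x,\Pi_Su)$ with $|\varphi_S|\le C(1+\|u\|^2)$ and $\operatorname{ave}_S\varphi_S=\operatorname{ave}_S(a_S^\top u)g_S$ for all $(x,u)$.

*Proof.* With $d=\operatorname{ave}_Sc_S\xi_S$, the target is
$$\{u(1)/m_1+u(0)/m_0\}^\top\{d+M_1u(1)+M_0u(0)\},$$
where $1^\top d=0$ and $M_z\in\mathcal M$ by Lemma 4. For $M\in\mathcal M$ and $y,y'\in\mathbb R^m$,
$$y^\top d=\frac1m\sum_{i<j}(d_i-d_j)(y_i-y_j),\qquad y^\top My=-\frac12\sum_{i\ne j}M_{ij}(y_i-y_j)^2,$$
$$y^\top My'=\sum_{i,j,i',j'\text{ distinct}}M^\circ_{ii'}(y_i-y_j)(y'_{i'}-y'_{j'}),\qquad M^\circ=\frac{M+M^\top}{2(m-1)(m-2)}+\frac{M-M^\top}{2m(m-3)}.$$
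To check the last identity, expand the sum with $M$ in place of $M^\circ$. The zero diagonal and zero margins reduce it to $m(m-3)y^\top My'+y^\top(M+M^\top)y'$. Apply this to the symmetric and antisymmetric parts of $M$.

The target is thus a combination, with bounded coefficients, of within-arm differences, their squares, and products of a treated and a control difference on four distinct units. Each term is observed with a known positive probability, because $m_1,m_0\ge2$. Let $\varphi_S$ be the sum of the observed terms, each divided by that probability. ∎

### D.2 Proof of Theorem 5

Put $r_h=\hat\tau_h-\tau_h-\hat\tau_{hx}^\top\beta_H$. With expectations taken over the assignment, define
$$W=\frac mH\sum_hE(w_hw_h^\top),\qquad\nu=\frac mH\sum_hE(w_hr_h),\qquad\gamma=(W+\eta I)^{-1}\nu,$$
$$V_H^{\rm aug}=\frac mH\sum_hE(r_h-\gamma^\top w_h)^2=V_H^{\rm tom}-\gamma^\top(W+2\eta I)\gamma .$$
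Let $\rho_h=1+\|X_h\|^2+\|U_h\|^2$. By Assumption 1, $\sum_h\rho_h=O(H)$ and $\max_h\rho_h=o(H)$. The quantities $\beta_H$, $W$, $\nu$ and $\gamma$ are bounded.

The terms $w_hw_h^\top$ and $w_h\hat\tau_{hx}^\top$ are independent across strata and bounded by $C\rho_h$. The same is true of $\varphi_h$ in case (a). Their averages therefore have variance $O(H^{-2}\sum_h\rho_h^2)=o(1)$. In case (b), $\varphi_h=(\hat\tau_h-\tau_h)w_h+\tau_hw_h$. The first part is bounded by $C\rho_h$, and the average of the second has mean zero and variance $O(\max_h\tau_h^2/H)=o(1)$. Together with (2), this shows that $\hat W-W$, $\hat\nu-\nu$ and $\hat\gamma-\gamma$ are $o_{\mathbb P}(1)$. Part (ii) follows.

The averages of $w_h$ and $\hat\tau_{hx}$ are $O_{\mathbb P}(H^{-1/2})$. Hence
$$\hat\tau^{\rm aug}-\tau=H^{-1}\sum_h(r_h-\gamma^\top w_h)+o_{\mathbb P}(H^{-1/2}).$$
The summands are independent, centered and uniformly $o(H^{1/2})$.

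To bound the variance below, give arrays $(f_h)$ the squared norm $mH^{-1}\sum_hEf_h^2$, and let $\mathsf T$ be the map $t\mapsto(t^\top w_h)_h$. Then $\mathsf T^*\mathsf T=W$ and $r-\mathsf T\gamma=\eta(\mathsf T\mathsf T^*+\eta I)^{-1}r$. It follows that
$$V_H^{\rm aug}\ge\eta^2(\eta+\|W\|)^{-2}V^{\rm tom}_H .$$
Lindeberg's theorem now proves (i).

For (iii), fix an integer $C$ and consider the corrections of the relevant case that satisfy (3) with this constant. They form a separable metric space under locally uniform convergence. List a countable dense subset for every $C$. By dominated convergence, the combined list is dense in $L^2(P)$ among the corrections of that case, for every $P$ with finite second moments.

Along a sequence in $\mathcal C(P)$, the quantities $\beta_H$, $W$ and $\nu$ converge to their counterparts under $P$. Write $r$ for $\epsilon$ minus the limiting ToM adjustment. Since $\gamma$ solves a ridge regression,
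$$\lim_HV_H^{\rm aug}\le\min_{t\in\mathbb R^q}\Big\{mE\Big(r-\sum_{j\le q}t_jg^j\Big)^2+\|t\|^2/q\Big\}.$$
As $q\to\infty$, the right side tends to $m\inf_gE(r-g)^2$, the infimum being over the corrections of the relevant case. The left side is at least this infimum for every $q$. The ToM adjustment lies in the $L^2(P)$ closure of either class, so $r$ may be replaced by $\epsilon$. The infimum is then $V^*$ in case (b) by definition, and $V^{\rm aff}$ in case (a) by Section A.3. ∎
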